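# Horizon-Free Bisimulation Bounds for Overlapping Features using Reweighted Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a Markov Decision Process can be reduced to a smaller one whose states are overlapping features. Comanici and Precup bounded the value error of this reduction by an average bisimulation distance, measured in units of value, times the horizon $1/(1-\gamma)$. Their reduced model weights all states equally. We show that suitable weights replace their bound by a quantity $\rho$ that is never larger. This quantity is also at most the radius of the features, with no horizon factor. If each feature chooses its own weights, error $\rho$ is achievable, and this is exactly optimal. If all features share one sampling distribution over state-action pairs, error arbitrarily close to $(1+\sqrt{|A|})\rho$ is achievable, and some dependence on the number of actions is necessary. In contrast, a distribution over states alone cannot improve the original bound by more than a constant factor in the worst case. The good weights depend on the optimal values, so the results concern the accuracy of reduced models rather than the cost of planning.

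## Introduction

Large Markov Decision Processes (MDPs) are often handled by describing each state through a few features. When the features of a state are nonnegative and sum to one, they can serve as the states of a smaller MDP, whose rewards and transitions are averages of the original ones. The basic question is how far the optimal values of the two models can differ.

One line of work bounds this error for a given way of averaging. Tsitsiklis and Van Roy (1996) and Ferns, Panangaden, and Precup (2004) treated partitions, the latter through bisimulation metrics. Comanici and Precup (2011) extended the bisimulation bound to overlapping features. More recently, Tao, Xu, and You (2025) sharpened the bound for representative states, and Rosas (2026) treated soft state-action abstractions. Li and Bertsekas (2025) allowed overlapping features with arbitrary averaging weights, and used the variation of the optimal values in place of a metric. Guan, Maity, and Tsiotras (2026) analyzed on-policy weights. All of these bounds multiply the discrepancy within a feature by $1/(1-\gamma)$.

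A second line of work chooses the weights. For partitions, Van Roy (2006) used invariant distributions and Petrik and Subramanian (2014) used worst-case weights. Both save a horizon factor in the loss of the resulting policy, which is a different quantity from the uniform value error. Kumar, Gupta, and Levine (2020) proposed training distributions that depend on the true value error. Bertsekas (2018) singled out the dependence of the aggregation error on the weights as a subject for research.

Our goal is to determine when weights can remove the horizon factor from the theorem of Comanici and Precup. Overlap is what makes this difficult. The reduced model smooths values instead of projecting them, so it can be inaccurate even when the features span every function. Moreover, the weight of one state affects several features at once. Knowing the optimal values does not by itself resolve these conflicts, as our lower bound for state weights shows.

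We first review reduced models and bisimulation metrics. We then prove the bound for weights chosen per feature, followed by our main result, which concerns a single sampling distribution. Last, we give examples that limit what each kind of weighting can achieve.

## Background

A finite discounted MDP is a tuple $\langle S,A,P,R,\gamma\rangle$, with transition matrices $P^a$, reward vectors $R^a\in[0,1]^{|S|}$ and discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The optimal values satisfy $Q^*(\cdot,a)=R^a+\gamma P^aV^*$ and $V^*=\max_aQ^*(\cdot,a)$. We fix a deterministic optimal policy $\pi^*$. The diagonal matrix with diagonal $v$ is denoted $D_v$.

A *feature map* is a matrix $\Phi\in[0,1]^{|S|\times|F|}$ with $\Phi\mathbf 1=\mathbf 1$ and no zero column. Nonnegativity is implicit in (Comanici and Precup 2011), whose proof uses it. The *support* of a feature $f$ is $S_f=\{s:\Phi(s,f)>0\}$.

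A *disaggregation* $\Psi$ gives, for every $f$ and $a$, a probability distribution $\Psi^a(f,\cdot)$ on $S_f$. It defines an MDP on $F$ with
$$R^a_\Psi=\Psi^aR^a,\qquad P^a_\Psi=\Psi^aP^a\Phi .$$
If $V^*_\Psi$ is the optimal value function of this MDP, its error is
$$E(\Psi)=\|\Phi V^*_\Psi-V^*\|_\infty .$$

The most important disaggregations come from positive *sampling weights* $\xi(s,a)$:
$$\Psi^a=D^{-1}_{\Phi^T\xi(\cdot,a)}\,\Phi^TD_{\xi(\cdot,a)}. \tag{1}$$
We then write $E(\xi)$ for the error. Models of this kind arise in Q-learning with soft state aggregation (Singh, Jaakkola, and Jordan 1994). Rescaling $\xi(\cdot,a)$ does not change the model. When $\xi$ does not depend on $a$, we speak of *state weights*. Comanici and Precup use $\xi\equiv1$, which gives $\Psi_0=D^{-1}_{\Phi^T\mathbf 1}\Phi^T$.

For $w\in\mathbb R^{|F|}$, define the backup $Y_w(\cdot,a)=R^a+\gamma P^a\Phi w$. Then $V^*_\Psi$ is the unique $w$ satisfying
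$$w(f)=\max_a q(f,a),\qquad q(f,a)=\sum_s\Psi^a(f,s)Y_w(s,a). \tag{2}$$
Subtracting the equation for $Q^*$ from the definition of $Y_w$ gives
$$|Y_w(s,a)-Q^*(s,a)|\le\gamma\|\Phi w-V^*\|_\infty . \tag{3}$$

## Bisimulation metrics

Let $T_K(M)(p,p')$ be the least cost of transporting a distribution $p$ to $p'$ under the cost $M$. Ferns, Panangaden, and Precup (2004) showed that the equation
$$M^*(s,t)=\max_a\big[(1-\gamma)|R^a_s-R^a_t|+\gamma T_K(M^*)(P^a_{s,\cdot},P^a_{t,\cdot})\big]$$
defines a pseudometric, and that $(1-\gamma)|V^*(s)-V^*(t)|\le M^*(s,t)$. We use $d=HM^*$, the same metric in units of value. Define
$$g_0(s,f)=\sum_t\Psi_0(f,t)\,d(s,t),\qquad \varepsilon=\max_s\sum_f\Phi(s,f)g_0(s,f).$$
In this notation, Theorem 1 of (Comanici and Precup 2011) reads
$$E(\Psi_0)\le\frac{1}{(1-\gamma)^2}\big\|\operatorname{diag}(M^*\Phi D^{-1}_{\Phi^T\mathbf 1}\Phi^T)\big\|_\infty=H\varepsilon. \tag{4}$$

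We call $g\ge0$ a *radius function* if, for all $f$, all $a$ and all $s,t\in S_f$,
$$|Q^*(s,a)-Q^*(t,a)|\le g(s,f)+g(t,f). \tag{5}$$
The same inequality then holds for $V^*$.

**Lemma 1:** We have $|Q^*(s,a)-Q^*(t,a)|\le d(s,t)$. Each of the following is a radius function: $g_0$; half the $d$-diameter of $S_f$; and $d(s,c_f)$, for any choice of states $c_f$.

**Proof:** Integrating $|V^*(s')-V^*(t')|\le d(s',t')$ against an optimal transport plan gives
$$|Q^*(s,a)-Q^*(t,a)|\le|R^a_s-R^a_t|+\gamma T_K(d)(P^a_{s,\cdot},P^a_{t,\cdot})\le d(s,t).$$
Each listed function satisfies $d(s,t)\le g(s,f)+g(t,f)$ on $S_f$, by definition or by the triangle inequality. □

For $g\ge0$ and $\eta\in[0,1]$, consider the map
$$J(x)=\max_s\sum_f\Phi(s,f)\max\{g(s,f),\ \eta g_0(s,f)+\gamma x\}.$$
It is a nondecreasing $\gamma$-contraction of $[0,\infty)$, and we denote its fixed point by $\rho_\eta(g)$. Iterating $J$ shows that
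$$x\le J(x)\ \Rightarrow\ x\le\rho_\eta(g),\qquad J(x)\le x\ \Rightarrow\ \rho_\eta(g)\le x. \tag{6}$$
The main case is $\eta=0$, where we write $\rho(g)$:
$$\rho(g)=\max_s\sum_f\Phi(s,f)\max\{g(s,f),\ \gamma\rho(g)\}.$$
The bound $H\varepsilon$ solves the same equation for $g=g_0$, with the inner maximum replaced by a sum. Note that $\rho(\kappa g)=\kappa\rho(g)$ for $\kappa>0$.

**Lemma 2:** We have $\varepsilon\le\rho_\eta(g_0)\le\rho_1(g_0)=H\varepsilon$. Moreover, for every $g\ge0$ and $r\ge0$,
$$\rho(g)\le r+H\max_s\sum_f\Phi(s,f)\,(g(s,f)-r)_+ . \tag{7}$$

**Proof:** For $g=g_0$ we have $\varepsilon\le J(x)\le\varepsilon+\gamma x$, with equality on the right when $\eta=1$. This gives the first claim.

For the second, write the right side of (7) as $x=r+Hh$. Since $\max\{g,\gamma x\}\le\max\{r,\gamma x\}+(g-r)_+$, we get $J(x)\le r+\gamma Hh+h=x$. Now apply (6). □

Thus the horizon multiplies only the part of each distance that exceeds a threshold of our choice. The expression in (7) is the one used by Rockafellar and Uryasev (2000) for conditional value-at-risk.

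## Weights that incorporate value information

We first let each feature choose its own weights. As the weights of $f$ vary, its backed-up value sweeps an interval, as in bounded-parameter MDPs (Givan, Leach, and Dean 2000). Robust aggregation takes the lower end of such an interval (Petrik and Subramanian 2014). We take the point nearest to a target value.

---

**Algorithm 1**

Given an MDP, a feature map $\Phi$, a number $\eta\in[0,1]$ and targets $\bar w\in\mathbb R^{|F|}$

1. Start from $w=0$.
2. For each $f$ and $s\in S_f$, compute
$$b_w(f,s)=\max_a\Big[\eta\sum_t\Psi_0(f,t)Y_w(t,a)+(1-\eta)Y_w(s,a)\Big].$$
3. Replace each $w(f)$ by the point of $[\min_s b_w(f,s),\ \max_s b_w(f,s)]$ nearest to $\bar w(f)$.
4. Repeat steps 2 and 3 until convergence.
5. For each $f$, mix a minimizing and a maximizing state so as to reproduce $w(f)$.

---

**Theorem 1:** For every MDP, feature map $\Phi$, radius function $g$ and $\eta\in[0,1]$, there is an action-independent disaggregation $\Psi=\eta\Psi_0+(1-\eta)\Lambda$ with
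$$E(\Psi)\le\rho_\eta(g).$$
Here row $f$ of $\Lambda$ is a distribution on at most two states of $S_f$.

**Proof:** Take $\bar w(f)=\max_{t\in S_f}(V^*(t)-g(t,f))$. By (5),
$$|\bar w(f)-V^*(s)|\le g(s,f)\qquad\text{for all } s\in S_f. \tag{8}$$

Step 3 returns the median of $\bar w(f)$ and the two endpoints. Each endpoint is $\gamma$-Lipschitz in $w$ for the maximum norm. The update is therefore a $\gamma$-contraction. Let $w$ be its fixed point.

Fix $f$, and move $\Lambda(f,\cdot)$ linearly from the point mass at a minimizer of $b_w(f,\cdot)$ to the point mass at a maximizer. The quantity $\max_a\sum_s\Psi(f,s)Y_w(s,a)$ moves continuously from one endpoint to the other, so some mixture makes it equal to $w(f)$. With these rows $w$ solves (2), hence $w=V^*_\Psi$.

Let $B=E(\Psi)$ and $s\in S_f$. By (3) and Lemma 1,
$$|b_w(f,s)-V^*(s)|\le\eta g_0(s,f)+\gamma B .$$
The interval in step 3 contains $b_w(f,s)$, so $w(f)$ lies between $\bar w(f)$ and $b_w(f,s)$. Together with (8), this gives
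$$|w(f)-V^*(s)|\le\max\{g(s,f),\ \eta g_0(s,f)+\gamma B\}.$$
Averaging over $f$ with weights $\Phi(s,f)$ and maximizing over $s$ gives $B\le J(B)$. The result follows from (6). □

For $\eta=1$ and $g=g_0$, Theorem 1 is exactly (4). The bound can only decrease as $\eta$ decreases.

The targets use $V^*$. These values can be read from a bisimulation metric: if we add an absorbing state $o$ with zero reward, the equation for $d(\cdot,o)$ is the Bellman equation, so $d(\cdot,o)=V^*$. See (Ferns and Precup 2014) for the general link between metrics and optimal values. For $\eta=0$, an error of $\delta$ in the targets adds at most $\delta$ to the bound, because (6) gives $\rho(g+\delta)\le\rho(g)+\delta$.

## Removing the horizon with a single sampling distribution

We now keep the form (1), so that the only change from the model of Comanici and Precup is the sampling distribution. Features can no longer be adjusted separately.

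We place the weight on the states where the resulting error is largest. An overestimated state spreads its weight over all actions, and an underestimated state puts its weight on its optimal action. Concentrating weight on extremal errors goes back to Lawson (1961) in Chebyshev approximation. Van Roy (2006) used self-consistent weights of a different kind, namely invariant distributions.

Let $m\le|A|$ be the largest number of distinct actions that $\pi^*$ takes on one support $S_f$. Set
$$c=1/\sqrt m,\qquad \kappa=1+\sqrt m=1+1/c=1+mc .$$
Let $\mathcal L$ be the simplex of pairs $\lambda=(\lambda^+,\lambda^-)$ of nonnegative vectors on $S$ with total mass one. For $\lambda\in\mathcal L$, define
$$\xi_\lambda(s,a)=c\lambda^+(s)+\lambda^-(s)\,\mathbb 1[a=\pi^*(s)].$$

The key estimate concerns a single feature. Mass of the two signs can be matched inside the feature. Matched mass pays for distance, while the propagated error cancels on it. Unmatched mass pays only for the propagated error.

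**Lemma 3:** Fix a radius function $g$, a feature $f$, a pair $\lambda\in\mathcal L$ and $b\ge0$. Suppose that the numbers $q_a$ satisfy, for every $a$,
$$\Big|\sum_s\xi_\lambda(s,a)\Phi(s,f)\big(q_a-Q^*(s,a)\big)\Big|\le b\sum_s\xi_\lambda(s,a)\Phi(s,f). \tag{9}$$
Let $w=\max_aq_a$ and $h(s)=\max\{\kappa g(s,f),b\}$. Then
$$\sum_s(\lambda^+-\lambda^-)(s)\,\Phi(s,f)\big(w-V^*(s)\big)\le\sum_s(\lambda^++\lambda^-)(s)\,\Phi(s,f)\,h(s).$$

**Proof:** Let $\alpha$ be the mass of the measure $\lambda^+(\cdot)\Phi(\cdot,f)$. If $\alpha>0$, let $v_+$, $h_+$ and $\bar Q_a$ be the averages of $V^*$, $h$ and $Q^*(\cdot,a)$ under it.

Let $\beta_a$ be the mass of $\lambda^-(\cdot)\Phi(\cdot,f)$ restricted to $\{s:\pi^*(s)=a\}$. If $\beta_a>0$, let $v_a$ and $h_a$ be the averages of $V^*$ and $h$ under this restriction. Sums over $a$ below run over the at most $m$ actions with $\beta_a>0$, and $\beta=\sum_a\beta_a$. We must show that
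$$C:=\alpha(w-v_+)+\sum_a\beta_a(v_a-w)\le\alpha h_++\sum_a\beta_ah_a ,$$
where terms of zero mass are omitted.

If $\alpha=0$, then (9) gives $w\ge q_a\ge v_a-b$ whenever $\beta_a>0$, and the claim follows from $h\ge b$. Assume now that $\alpha>0$. Since $Q^*(s,\pi^*(s))=V^*(s)$, condition (9) says that
$$\Big|q_a-\frac{c\alpha\bar Q_a+\beta_av_a}{c\alpha+\beta_a}\Big|\le b\qquad\text{for every action } a. \tag{10}$$
For $\beta_a>0$, put $k_a=(h_++h_a)/\kappa$. Using $Q^*\le V^*$, and averaging (5) over the two measures, we get
$$\bar Q_a\le v_+\ \text{ for all } a,\qquad v_a-v_+\le v_a-\bar Q_a\le k_a\ \text{ if } \beta_a>0. \tag{11}$$

We will find numbers $\nu_a\in[0,\beta_a]$, with sum $\nu\le\alpha$, such that
$$C\le|\alpha-\beta|\,b+\sum_a\nu_a(h_++h_a). \tag{12}$$
This suffices. Indeed, $h\ge b$ and $\nu\le\min\{\alpha,\beta\}$ give
$$(\alpha-\nu)h_++\sum_a(\beta_a-\nu_a)h_a\ge(\alpha+\beta-2\nu)b\ge|\alpha-\beta|\,b .$$

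*Case $\alpha\ge\beta$.* Applying (10) and (11) to an action that attains $w$ gives
$$w-v_+\le b+\frac1{c\alpha}\sum_a\beta_ak_a .$$
Hence
$$C=(\alpha-\beta)(w-v_+)+\sum_a\beta_a(v_a-v_+)\le(\alpha-\beta)b+\Big(\frac1c+1\Big)\sum_a\beta_ak_a .$$
This is (12) with $\nu_a=\beta_a$.

*Case $\alpha<\beta$.* Let $\theta=\alpha/\beta$. Since $w\ge q_a$, (10) and (11) give
$$\beta_a(v_a-w)\le\beta_ab+\frac{c\alpha\beta_a}{c\alpha+\beta_a}k_a\le\beta_ab+\min\{c\alpha,\beta_a\}k_a .$$
Therefore
$$\begin{aligned}
C&=(1-\theta)\sum_a\beta_a(v_a-w)+\theta\sum_a\beta_a(v_a-v_+)\\
&\le(\beta-\alpha)b+\sum_a\big[(1-\theta)\min\{c\alpha,\beta_a\}+\theta\beta_a\big]k_a .
\end{aligned}$$
Let $\nu_a$ be the bracket divided by $\kappa$. Then $\nu_a\le\beta_a$ and $\nu\le(mc\alpha+\alpha)/\kappa=\alpha$, so (12) holds. □

**Theorem 2:** For every MDP, feature map $\Phi$, radius function $g$ and $\delta>0$, there is a strictly positive distribution $\xi$ on $S\times A$ with
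$$E(\xi)\le(1+\sqrt m)\,\rho(g)+\delta .$$

**Proof:** Fix $\tau>0$. For $\lambda\in\mathcal L$, form the model (1) with the positive weights $\xi_\lambda+\tau$. Let $(q,w)$ solve (2) for this model, and put $e_\lambda=\Phi w-V^*$. The model depends continuously on $\lambda$, and its Bellman operator is always a $\gamma$-contraction, so $e_\lambda$ is continuous in $\lambda$.

Map $\lambda$ to the set of $\mu\in\mathcal L$ that maximize $(\mu^+-\mu^-)^Te_\lambda$. This correspondence has nonempty convex values and a closed graph, and $\mathcal L$ is compact and convex. By the theorem of Kakutani (1941), some $\lambda$ belongs to its own image. For this $\lambda$,
$$(\lambda^+-\lambda^-)^T(\Phi w-V^*)=\|\Phi w-V^*\|_\infty . \tag{13}$$
Also, by (1) and (2), for all $f$ and $a$,
$$\sum_s(\xi_\lambda(s,a)+\tau)\,\Phi(s,f)\big(q(f,a)-Y_w(s,a)\big)=0. \tag{14}$$

All entries of $q$ and $w$ lie in $[0,H]$. We can thus choose a sequence $\tau\to0$ along which $(\lambda,q,w)$ converges. The limit satisfies $w=\max_aq(\cdot,a)$, equation (13), and equation (14) with $\tau=0$. Let $B=\|\Phi w-V^*\|_\infty$ at the limit.

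By (3) and (14), every feature satisfies (9) with $b=\gamma B$. Summing Lemma 3 over $f$ and using (13),
$$\begin{aligned}
B&\le\sum_s(\lambda^++\lambda^-)(s)\sum_f\Phi(s,f)\max\{\kappa g(s,f),\gamma B\}\\
&\le\max_s\sum_f\Phi(s,f)\max\{\kappa g(s,f),\gamma B\}.
\end{aligned}$$
By (6), $B\le\rho(\kappa g)=\kappa\rho(g)$. The errors of the models along the sequence converge to $B$, so one of them is at most $B+\delta$. Normalizing its weights gives $\xi$. □

For a Markov chain, $m=1$, so state weights suffice and the factor is $2$. The next result evaluates both theorems in three cases.

**Corollary 1:** In each case below, some disaggregation has error at most $\bar\rho$. For every $\delta>0$, some sampling distribution has error at most $(1+\sqrt{|A|})\bar\rho+\delta$.

(a) Every support has $M^*$-diameter at most $D$, and $\bar\rho=\dfrac{D}{2(1-\gamma)}$.

(b) The features are $\Phi(s,f)\propto e^{-d(s,c_f)/\sigma}$, every state is within $d$-distance $\sigma$ of some center $c_f$, and $\bar\rho=\sigma(1+\ln(H|F|))$.

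(c) An arbitrary $\Phi$ is pruned by deleting the entries with $g_0(s,f)>\varepsilon$, renormalizing the rows and dropping empty features. The error refers to the pruned map, and $\bar\rho=\varepsilon$. This is $1-\gamma$ times the bound (4) for the original map.

**Proof:** By Theorem 1 with $\eta=0$ and Theorem 2, it is enough to find a radius function with $\rho(g)\le\bar\rho$.

For (a), take $g=r=HD/2$ in (7).

For (b), take $g(s,f)=d(s,c_f)$. Then $\Phi(s,f)\le e^{1-g(s,f)/\sigma}$. Since $ye^{1-y}\le1$, we get $\Phi(s,f)(g(s,f)-r)_+\le\sigma e^{-r/\sigma}$. Now use (7) with $r=\sigma\ln(H|F|)$.

For (c), each row keeps an entry, because its average of $g_0$ is at most $\varepsilon$. Supports only shrink, so the original $g_0$ is still a radius function, and it is at most $\varepsilon$ on the new supports. Use (7) with $r=\varepsilon$. □

Li and Bertsekas (2025) study a variant in which actions are maximized before averaging, so that $w=\Psi\max_aY_w(\cdot,a)$. For every disaggregation, they bound its error by $H\omega$, where $\omega$ is the largest variation of $V^*$ on a support. Both of our proofs apply to this variant as to a one-action model, with $\max_aY_w$ in place of $Y_w$ and $V^*$ in place of $Q^*$. This is because (3) and the contraction property still hold. Taking $g=\omega/2$ gives error at most $\omega/2$ for a suitable disaggregation, and at most $\omega+\delta$ for suitable state weights.

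## Worst-case examples

We first show that the bound of Theorem 1 is attained.

**Theorem 3:** For all $\gamma\in(0,1)$, $\eta\in[0,1]$ and $p\in(0,1]$, there are a two-state MDP and a feature map with
$$\rho_\eta(g_0)=\varepsilon\max\Big\{\frac1{1-\gamma+\gamma p},\ \eta H\Big\}>0,$$
such that $E(\eta\Psi_0+(1-\eta)\Lambda)\ge\rho_\eta(g_0)$ for every disaggregation $\Lambda$.

**Proof:** There is one action, and the states $s,t$ have rewards $1$ and $0$. Each state puts mass $p$ on a shared feature $f$ and the rest, if any, on a private feature. Then $g_0=d(s,t)/2$ on $f$, and $g_0=0$ on the private supports. So $\varepsilon=p\,d(s,t)/2$ and
$$J(x)=\max\{\varepsilon+(1-p)\gamma x,\ \eta\varepsilon+\gamma x\},$$
whose fixed point is the stated value. Write $w=V^*_\Psi$ and $u=\Phi w$.

If the first term in the theorem's maximum is the larger, make both states absorbing. Then $d(s,t)=V^*(s)-V^*(t)=H$. At both states, (2) gives
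$$(1-\gamma+\gamma p)(u-V^*)=p\,(w(f)-V^*).$$
The two errors differ by $2\varepsilon/(1-\gamma+\gamma p)$, so one of them has at least half this magnitude.

Otherwise, send both states to $t$. Then $d(s,t)=1$ and $V^*(t)=0$. Since $\Psi(f,s)\ge\eta/2$, we get $u(t)\ge p\eta/2+\gamma u(t)$, that is, $u(t)\ge\eta H\varepsilon$. □

With $\eta=1$, this shows that (4) is attained, so a smaller horizon factor requires changing the model. With $\eta=0$, every ratio $\rho(g_0)/\varepsilon$ in $[1,H)$ occurs on an example where $\rho(g_0)$ is exactly the least achievable error.

The example also explains why the weights need extra information. Take $p=1$, and send both states to $s$ instead of $t$. Then $R$, $P\Phi$ and $M^*$ are unchanged, but $V^*$ rises by $\gamma H$. No rule based only on these three objects can avoid the horizon factor. This is the aliasing phenomenon studied by Amortila, Jiang, and Szepesvári (2023).

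The second example shows that Theorem 2 needs both action-dependent weights and a factor that grows with $|A|$.

**Theorem 4:** Let $\ell\ge2$, $N=2^\ell$ and $H\ge N^2$. There are an MDP with $N+1$ states and $N$ actions, and a feature map with $\varepsilon\le\rho(g_0)\le2$, such that:

(a) all sampling weights have $E(\xi)\ge\sqrt\ell/46$;

(b) all state weights have $E(\xi)\ge\frac1{16}H^{1-8/(\ell-1)}$.

Taking $\ell=\lfloor\frac12\log_2H\rfloor$ in (b) gives error $\Omega(H)$, while (4) is at most $2H$.

**Proof:** *The model.* The states are $s_1,\dots,s_N$ and an absorbing state $o$ with zero reward. At $s_i$, action $a$ earns $\mathbb 1[a=i]$ and leads to a uniformly random $s_j$. Thus
$$V^*(s_i)=H,\qquad V^*(o)=0,\qquad d(s_i,o)=H,\qquad d(s_i,s_j)=1\ \ (i\ne j).$$

For each *level* $n\in\{2,4,\dots,N\}$, split $\{1,\dots,N\}$ into $n$ equal intervals, called *blocks*. There is a feature $x_T$ for each block $T$ and a feature $y_i$ for each $i$. With $\tau=H^{-2}$, the nonzero entries of $\Phi$ are
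$$\Phi(s_i,x_T)=\frac{1-\tau}{\ell}\ \ (i\in T),\qquad \Phi(o,x_T)=\frac{\tau|T|}{N\ell},$$
$$\Phi(s_i,y_i)=\tau,\qquad\Phi(o,y_i)=\frac{1-\tau}N .$$
For $i\in T$ we have $g_0(s_i,x_T)\le1-1/|T|+H\tau\le1$. Also $g_0(o,y_i)\le HN\tau\le1$. The other entries have total mass $\tau$ in each row, and $g_0\le H$ on them. Hence (7) with $r=1$ gives $\rho(g_0)\le2$.

*Estimates for both parts.* Rescale the weights so that $\xi(o,a)=N$ for all $a$. Put $z_i=\max_a\xi(s_i,a)$ and $B=E(\xi)$. We may assume $B<H/16$, since both claims hold otherwise.

Let $w$ solve (2). Let $U$ be the average of $(\Phi w)(s_i)$ over $i$, and let $L=(\Phi w)(o)$. Then $H-U\le B$ and $L\le B$, so $\gamma(U-L)\ge H/2$. The backups are
$$Y_w(s_i,a)=\mathbb 1[a=i]+\gamma U,\qquad Y_w(o,a)=\gamma L .$$
In particular, every $w(f)$ lies in $[\gamma L,\ 1+\gamma U]$.

Under an action attaining $z_i$, the share of $s_i$ in $y_i$ is at least $\frac12\min\{1,\tau z_i\}$. Therefore
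$$B\ge L=H\sum_f\Phi(o,f)(w(f)-\gamma L)\ge\frac1{8N}\sum_i\min\{H^2,z_i\}.$$
Since $B<H/16$, no $z_i$ reaches $H^2$, and so
$$\sum_iz_i\le8NB . \tag{15}$$

Let $\Delta_T=1+\gamma U-w(x_T)$. Let $\mathbb E$ denote expectation over a uniform level and a uniform block $T$ of that level. Then
$$B\ge H-U=H(1+\gamma U-U)\ge\frac H2\,\mathbb E\,\Delta_T . \tag{16}$$
For the action $a$ that is optimal at $x_T$, the number $\Delta_T$ is a weighted average of the shortfalls $1+\gamma U-Y_w(\cdot,a)$. The shortfall is $0$ at $s_a$, is $1$ at the other $s_i$, and is at least $H/2$ at $o$. The weights are proportional to $(1-\tau)\xi(s_i,a)$ for $i\in T$, and to $\tau|T|$ for $o$.

*Part (a).* Let $z_T=\max_{i\in T}z_i$. If $s_a$ has at most half of the weight, then $\Delta_T\ge1/2$. Otherwise the share of $o$ is at least $\tau|T|/(2z_T)$, so $\Delta_T\ge|T|/(4Hz_T)$. By (16),
$$\mathbb E\min\{2H,\ |T|/z_T\}\le8B .$$
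As $32B<2H$, Markov's inequality gives $z_T\ge|T|/(32B)$ with probability at least $3/4$. So in at least $\ell/2$ levels, this holds for at least half of the blocks.

In such a level $n$, the $n/2$ largest $z_i$ are all at least $N/(32Bn)$. Those with rank in $(n/4,n/2]$ therefore sum to at least $N/(128B)$. These ranges of ranks are disjoint for different levels, so
$$\sum_iz_i\ge\frac{\ell N}{256B}.$$
With (15), this gives $B^2\ge\ell/2048$.

*Part (b).* Now $\xi(s_i,a)=z_i$ for all $a$. If some $z_i\le\tau$, then $\Delta_{\{i\}}\ge H/4$, and (16) gives $B\ge H^2/(8N\ell)\ge H/8$, a contradiction. So every $z_i$ exceeds $H^{-2}$, while $\sum_iz_i\le H^2$ by (15).

Let $Z_T=\sum_{i\in T}z_i$. For $|T|\ge2$, let $p_T$ be the fraction of $Z_T$ that lies in the lighter half of $T$. No state $s_i$ has a share of $x_T$ above $1-p_T$, so $\Delta_T\ge p_T$.

Follow the blocks containing a uniformly random index, from level $2$ down to level $N$. On leaving a block $T$, the expected decrease in $\ln Z$ is
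$$\tfrac12\ln\frac1{p_T(1-p_T)}\ge\tfrac12\ln\frac1{p_T}.$$
The total decrease over the $\ell-1$ steps is at most $4\ln H$. Hence the mean of $\ln(1/p_T)$ over these $\ell-1$ levels is at most $8\ln H/(\ell-1)$. By Jensen's inequality, the mean of $p_T$ is at least $H^{-8/(\ell-1)}$. Finally, (16) gives
$$B\ge\frac H2\cdot\frac{\ell-1}{\ell}\,H^{-8/(\ell-1)}\ge\frac14H^{1-8/(\ell-1)}. \qquad\square$$

## Conclusion and future work

We showed that reweighting replaces the bisimulation bound $H\varepsilon$ for overlapping features by $\rho$, which is at most the radius of the features whatever the discount. Weights chosen per feature achieve $\rho$, and no smaller bound holds in general. A single distribution over state-action pairs comes arbitrarily close to $(1+\sqrt{|A|})\rho$ or better. State weights can be forced to keep the full horizon factor.

Several questions remain open. The best factor in Theorem 2 lies between orders $\sqrt{\log|A|}$ and $\sqrt{|A|}$, and we have not determined it. The proof of that theorem gives no efficient algorithm, and Algorithm 1 needs estimates of the optimal values. It would be useful to learn the weights from sampled returns. Finally, like (4), our bounds require nonnegative features, so they do not apply directly to Laplacian eigenvectors.
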